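\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\proj}{\Pi_{\cu}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\SEG}{SEG}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

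\title{Stochastic Monotone Inclusions Are Asymptotically\\ as Easy as Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic monotone inclusions in the oracle model of Cai, Song, Guzm\'an and Diakonikolas, where samples are unbiased, Lipschitz in expectation, and can be evaluated at several points. Their $\co(\epsilon^{-3})$ bound for reaching residual $\epsilon$ has since been lowered to $\co(\frac{\sigma^2+L^2D^2}{\epsilon^2})$ and to $\widetilde\co(\frac{LD}{\epsilon}+\frac{\sigma^2}{\epsilon^2})$. We show that on every fixed instance the logarithms, the term $L^2D^2$, and the constant factor can all be removed. For any $\delta>0$ and all small $\epsilon$, it suffices to make $\frac{\sigma_*^2+\delta}{\epsilon^2}$ queries, where $\sigma_*^2$ is the noise variance at a solution. The constant $\sigma_*^2$ is optimal. No strong monotonicity, sharpness, differentiability, or uniform variance bound is needed. When the solution is unique, we can take $\delta=o(1)$, and the residual obeys a central limit theorem. We also prove that the worst-case complexity in this model is $\Theta(\frac{LD}{\epsilon}+\frac{\sigma^2}{\epsilon^2}\log^2(2+\frac{LD}{\sigma}))$.
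\end{abstract}

\section{Introduction}

Many learning tasks, such as adversarial training, robust regression, and learning in games, ask for an equilibrium rather than a minimizer. Under convexity assumptions, an equilibrium is a zero of a monotone operator, and finding one is called a \emph{monotone inclusion} problem. Progress is measured by the \emph{residual}, which in the unconstrained case is the norm $\nm{F(u)}$ of the operator.

In these applications $F$ is an expectation, and only samples of it are available. Suppose that the samples have variance at most $\sigma^2$, are $L$-Lipschitz in expectation, and can be evaluated at more than one point, and that a solution lies within distance $D$ of the initial point. \citet{cai2022} proved that variance-reduced Halpern iteration then reaches residual $\epsilon$ with $\co(\frac{\sigma^2LD+L^3D^3}{\epsilon^3})$ queries. Later work brought the exponent down to two, at the price of either logarithmic factors \citep{chen2024} or an additional $\frac{L^2D^2}{\epsilon^2}$ queries \citep{lee2026}.

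There is a natural benchmark for such bounds. Someone who is handed a solution $u^*$, and merely estimates $F(u^*)$ to accuracy $\epsilon$ by a sample average, uses $\sigma_*^2/\epsilon^2$ samples, where $\sigma_*^2\le\sigma^2$ is the variance at $u^*$. We show that, to leading order, solving the inclusion costs no more than this.

\subsection{Contributions}

Below, $u_N$ is the output after $N$ queries and $\res(u_N)$ is its residual. Every evaluation of a sample counts as a query, and all upper bounds allow constraints.

Our main result (Theorem~\ref{thm:main}) is a method that, given only $L$, the initial point, the budget, and a parameter $\gamma>0$, satisfies
\begin{equation}\label{eq:intro}
\limsup_{N\to\infty}\;N\,\ee[\res(u_N)^2]\le(1+C\gamma)^2\sigma_*^2\qquad\text{on every instance.}
\end{equation}
Here $C$ is an absolute constant, and the variance may be unbounded away from the solution. The bound follows from a dimension-free inequality that holds at finite $N$. For comparison, the best previous bound of order $1/N$ that we know of is $35(\sigma^2+L^2D^2)/(N+2)$, up to the convention used for $L$ \citep{lee2026}.

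The factor $(1+C\gamma)^2$ can be replaced by exactly one in two ways. First, this is possible on average over budgets on a logarithmic scale, and with $\sigma$ in place of $\sigma_*$ that guarantee is uniform over the problem class (Corollary~\ref{cor:average}). Second, if the solution is unique, then $\gamma$ can be chosen from the data (Theorem~\ref{thm:unique}). In the unconstrained case this gives
\[
N\,\ee\nm{F(u_N)}^2\to\sigma_*^2\qquad\text{and}\qquad\sqrt N\,F(u_N)\Rightarrow\cn(0,\Sigma_*),
\]
where $\Sigma_*$ is the noise covariance at $u^*$. This is the limit law for the residual that averaging gives on regular problems \citep{polyak1992}, but here the Jacobian may be singular or may not exist. No method has a smaller constant on all instances (Proposition~\ref{prop:constant}).

The limit in \eqref{eq:intro} cannot be uniform over instances, and we quantify exactly how it fails. For $\epsilon$ below a constant multiple of $LD$, the worst-case complexity under the assumptions of \citet{cai2022} is
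\[
\Theta\Big(\frac{LD}{\epsilon}+\frac{\sigma^2}{\epsilon^2}\log^2\Big(2+\frac{LD}{\sigma}\Big)\Big),
\]
for both the cocoercive and the Lipschitz monotone class (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The logarithm does not depend on $\epsilon$. One algorithm can provide both kinds of guarantee (Remark~\ref{rem:both}).

\subsection{Techniques}

Our method follows the outline of Le Cam's one-step estimator \citep[Section~5.7]{vaart1998}. It computes a rough pilot point $y$, spends almost the whole budget on one estimate $g$ of $F(y)$, and then corrects $y$. The classical correction is a Newton step, which is unavailable here. Even the perturbed equation $F(u)+b=0$, with $b=g-F(y)$, may have no solution.

We replace the Newton step by one resolvent step for $F+b$, with regularization of order $L/\sqrt N$. By monotonicity, this step passes the error $b$ to the residual with factor at most one. The step is short enough to be computed from same-seed differences using a small part of the budget.

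Being close to the resolvent point does not yet give a small residual. We therefore continue with a sequence of proximal problems whose regularization doubles, following the recursive regularization of \citet{allenzhu2018} and \citet{chen2024}. Such a sequence loses a constant factor. To keep this factor away from the leading term, we first shift the operator so that the resolvent point is almost a zero of it. Finally, the bias of the pilot is controlled by increments of the Tikhonov path. These tend to zero and satisfy a telescoping inequality.

The worst-case lower bound uses the probabilistic zero-chains and random rotations of \citet{arjevani2023}. Its new ingredient is a cocoercive chain of length $T$ whose residual stays at least one and whose condition number is only $e^{\co(\sqrt T)}$. We prescribe the inverse operator on a cube and complete it by monotone extension.

\subsection{Related work}

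\paragraph{Stochastic monotone inclusion.}
Assuming only bounded variance, \citet{chen2024} obtained the stochastic term $\frac{\sigma^2}{\epsilon^2}\log^3\frac{LD}{\epsilon}$. Further results in that model appear in \citet{alacaoglu2026}, \citet{ji2026}, \citet{lee2026}, and \citet{tyurin2026}. A squared logarithm of $1/\epsilon$ was obtained by \citet{yang2026} for nonexpansive maps and by \citet{yoon2026} for monotone, uniformly Lipschitz samples. The closest result to ours is the bound of \citet{lee2026} quoted above. Restarting their method near a solution would remove $L^2D^2$ in the limit, but would leave the constant factor and the uniform variance bound.

\paragraph{Efficiency and variance reduction.}
Optimal leading constants are classical when the Jacobian at the solution is stable \citep{polyak1992}. The estimators of \citet{johnson2013} and \citet{nguyen2017}, which we also use, give finite-sample versions for strongly convex problems \citep{frostig2015,li2022}. In particular, \citet{li2022} bound the squared gradient norm with leading term $\sigma_*^2/N$, where $N$ counts samples. \citet{mou2022} prove instance-dependent residual bounds for contractions. We know of no earlier result with the optimal constant under monotonicity alone.

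\paragraph{Lower bounds.}
The deterministic bound $\Omega(LD/\epsilon)$ is due to \citet{diakonikolas2022}; see also \citet{park2022}. \citet{foster2019} showed that one logarithm is necessary in the stochastic term, and \citet{lee2026} extended this to reusable samples that are Lipschitz in expectation.

\section{Preliminaries}\label{sec:prelim}

Let $\cu\subseteq\rr^d$ be closed and convex, with projection $\proj$ and normal cone $\partial I_\cu$. The norm is Euclidean, and $\rms X=(\ee\nm X^2)^{1/2}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Standard facts on monotone operators can be found in \citet{bauschke2017}. Proofs for this section are in Appendix~\ref{app:prelim}.

\paragraph{Monotone inclusion.}
We assume that $F:\rr^d\to\rr^d$ is $L$-Lipschitz and monotone, meaning that $\ip{F(u)-F(v),u-v}\ge0$ for all $u,v$. It is $\beta$-cocoercive if this inner product is at least $\beta\nm{F(u)-F(v)}^2$. The operator $A=F+\partial I_\cu$ is maximal monotone, and we seek $u$ with
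\begin{equation}\tag{MI}\label{MI}
0\in A(u).
\end{equation}
We assume that a solution exists. Given $u_0\in\cu$, let $u^*$ be the solution closest to $u_0$, and let $D\ge\nm{u_0-u^*}$. The residual is $\res(u)=\operatorname{dist}(0,A(u))$.

Each of our algorithms returns a point $u$ and a vector $\omega\in\partial I_\cu(u)$. We call $w=F(u)+\omega\in A(u)$ its \emph{residual vector}. Thus $\res(u)\le\nm w$, and $w=F(u)$ when $\cu=\rr^d$.

\paragraph{Stochastic access to the operator.}
A query returns $\hF(u,z)$, where $\hF$ is measurable and the seeds $z$ are i.i.d. Assumptions~\ref{a:unbiased}--\ref{a:lip} are always in force. Assumption~\ref{a:var} is used only where stated. Together, the four form the model of \citet{cai2022}.

\begin{assumption}[Unbiased samples]\label{a:unbiased}
For $u\in\cu$, the noise $\xi(u,z)=\hF(u,z)-F(u)$ has mean zero and $\sigma(u):=\rms{\xi(u,z)}<\infty$.
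\end{assumption}
\begin{assumption}[Multi-point oracle]\label{a:multi}
One seed may be used at several points. Each evaluation is one query.
\end{assumption}
\begin{assumption}[Lipschitz in expectation]\label{a:lip}
$\rms{\hF(u,z)-\hF(v,z)}\le L\nm{u-v}$ for $u,v\in\cu$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a:var}
$\sigma(u)\le\sigma$ for all $u\in\cu$, where $\sigma>0$.
\end{assumption}

We write $\sigma_*=\sigma(u^*)$, and $\Sigma_*$ for the covariance of $\xi(u^*,z)$. As in \citet{lee2026}, $L_\Delta$ is a constant with $\rms{\xi(u,z)-\xi(v,z)}\le L_\Delta\nm{u-v}$. The choice $L_\Delta=L$ is always valid, so $\sigma(\cdot)$ is $L$-Lipschitz. We assume $L_\Delta\le L$, and we take $L_\Delta=L$ in Sections~\ref{sec:main} and~\ref{sec:unique}.

\paragraph{Resolvents.}
For a maximal monotone $B$ and $\lambda>0$, let $J^B_\lambda(y)$ be the unique $p$ with $\lambda(y-p)\in B(p)$. The Tikhonov path is $x(\nu)=J^A_\nu(u_0)$ for $\nu>0$, with $x(0)=u^*$. The following facts are standard; the convergence statement goes back to \citet{browder1967}.

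\begin{lemma}\label{lem:res}
(i) If $w\in B(x)$, then $\lambda^2\nm{y-J^B_\lambda(y)}^2\le\nm w^2+\lambda^2\nm{y-x}^2$ for all $y$.

(ii) If $0\le\mu<\nu$, then $\nm{x(\mu)-x(\nu)}^2\le\nm{x(\mu)-u_0}^2-\nm{x(\nu)-u_0}^2$. Moreover, $x(\nu)\to u^*$ as $\nu\to0$.
\end{lemma}

We approximate resolvents by stochastic extragradient \citep{juditsky2011}. Let $H$ be an unbiased oracle for $F+b$, where $b$ is a fixed vector and each call uses a fresh seed. Given $a\in\rr^d$, $\lambda\in(0,L]$, and $\ell\in[0,L]$, set
\[
\tau=\frac{20L}{\lambda}+\frac{64\ell^2}{\lambda^2},\qquad\eta_t=\frac{4}{\lambda(t+\tau+2)},\qquad x_0=\proj(a).
\]
Let $\SEG(H,a,\lambda,\ell,n)$ be the point $x_n$ produced by
\begin{equation}\label{eq:seg}
x_t'=\proj\big(x_t-\eta_t[H(x_t)+\lambda(x_t-a)]\big),\qquad
x_{t+1}=\proj\big(x_t-\eta_t[H(x_t')+\lambda(x_t'-a)]\big).
\end{equation}

\begin{lemma}\label{lem:seg}
Let $p=J^{A+b}_\lambda(a)$. If $H(u)$ has variance at most $s^2+2\ell^2\nm{u-p}^2$ for all $u\in\cu$, then
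\[
\ee\nm{x_n-p}^2\le\frac{2\tau^2}{n^2}\nm{a-p}^2+\frac{48s^2}{\lambda^2n}.
\]
\end{lemma}

\paragraph{Variance-reduced proximal stages.}
A \emph{stage} with parameters $(\lambda,n)$ takes a point $y\in\cu$ and an estimate $g$ of $F(y)$. It uses the oracle
\[
H(u)=g+\hF(u,z)-\hF(y,z),
\]
which is unbiased for $F+b$ with $b=g-F(y)$. Its variance is at most $s^2+\ell^2\nm{u-y}^2$ for either of two choices. A \emph{local} stage takes $(s,\ell)=(0,L_\Delta)$. A \emph{global} stage takes $(s,\ell)=(2\sigma,0)$ and needs Assumption~\ref{a:var}. Using $6n$ queries, the stage returns
\[
y^+=\SEG(H,y,\lambda,\ell,n),\qquad g^+=g+\frac1n\sum_{i=1}^n\big(\hF(y^+,z_i)-\hF(y,z_i)\big),
\]
where the $z_i$ are fresh seeds. For the analysis we define
\begin{equation}\label{eq:stage}
\begin{gathered}
p=J^{A+b}_\lambda(y),\qquad r=\lambda\nm{y-p},\qquad\alpha=\frac{L^2}{\lambda^2n^2}+\frac{\ell^2}{\lambda^2n},\\
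\delta=\lambda(y^+-p),\qquad\zeta=g^+-F(y^+)-b.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:stage}
If $\lambda\le L$ and $\alpha\le4$, then $\ee\zeta=0$ and $\ee\nm\delta^2+\ee\nm\zeta^2\le C(\alpha r^2+s^2/n)$.
\end{lemma}

Algorithm~\ref{alg:cascade} chains stages together. A subscript $k$ marks the quantities defined from $(y_k,g_k,\lambda_k)$.

\begin{algorithm}[ht]
\caption{Proximal Cascade}\label{alg:cascade}
\textbf{Input:} $y_0\in\cu$, $g_0\in\rr^d$, $\lambda_0>0$, stage lengths $n_k$ and stage types\;
\textbf{Initialize:} $\lambda_k=2^k\lambda_0$, $\bar k=\min\{k\ge0:\lambda_k\ge L\}$\;
\For{$k=0:\bar k-1$}{
Obtain $(y_{k+1},g_{k+1})$ from $(y_k,g_k)$ by a stage with parameters $(\lambda_k,n_k)$\;
}
\textbf{Return:} $u=\proj(y_{\bar k}-g_{\bar k}/\lambda_{\bar k})$ and $\omega=\lambda_{\bar k}(y_{\bar k}-u)-g_{\bar k}$
\end{algorithm}

\begin{lemma}\label{lem:cascade}
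If $\sum_{k<\bar k}\alpha_k\le4$, the residual vector of Algorithm~\ref{alg:cascade} satisfies
\[
\ee\nm{w+b_0}^2\le C\Big(r_0^2+\sum_{k<\bar k}\frac{s_k^2}{n_k}\Big).
\]
\end{lemma}

\section{One-Step Method for Monotone and Lipschitz Operators}\label{sec:main}

We first show how to turn an estimate of $F$ at one point into a point with a comparable residual. We then choose the point at which to estimate. Omitted proofs are in Appendix~\ref{app:main}.

\subsection{Reduction to Mean Estimation}

\begin{algorithm}[ht]
\caption{Correction}\label{alg:correct}
\textbf{Input:} $y\in\cu$, $g\in\rr^d$, $\gamma\in(0,\frac12]$, an integer $m\ge\gamma^{-2}$\;
\textbf{Initialize:} $\lambda=L/(\gamma\sqrt m)$\;
Obtain $(y^+,g^+)$ from $(y,g)$ by a local stage with parameters $(\lambda,m)$\;
$g'=g^++\lambda(y^+-y)$\;
\textbf{Return:} the output of Algorithm~\ref{alg:cascade} on $(y^+,g',\lambda)$, with local stages and $n_k=\lceil2^{-k}m\rceil$
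\end{algorithm}

\begin{proposition}\label{prop:reduction}
Algorithm~\ref{alg:correct} makes at most $30m$ queries. Let $b=g-F(y)$, let $p$ and $r$ be as in \eqref{eq:stage}, and let $v=\lambda(y-p)-b\in A(p)$. Then $\rms{w-v}\le C\gamma r$. Moreover, for every $x\in\cu$, both $r$ and $\nm v$ are at most $\nm b+\res(x)+\lambda\nm{y-x}$. Consequently,
\begin{equation}\label{eq:reduction}
\rms w\le(1+C\gamma)\Big(\nm{g-F(y)}+\res(x)+\frac{L\nm{y-x}}{\gamma\sqrt m}\Big).
\end{equation}
\end{proposition}

\begin{proof}
We have $\lambda\le L$. For $k<\bar k$ we have $2^k<\gamma\sqrt m\le m$, so $n_k\le2^{1-k}m$. The number of queries is thus at most $6m+24m$. In the cascade, $\alpha_k\le\gamma^2/m+2^{-k}\gamma^2\le2^{1-k}\gamma^2$, so Lemma~\ref{lem:cascade} applies.

The first stage has $\alpha\le2\gamma^2$. By Lemma~\ref{lem:stage}, its errors satisfy $\rms\delta+\rms\zeta\le C\gamma r$. The cascade starts with the shift
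\[
b'=g'-F(y^+)=b+\zeta+\lambda(y^+-y)=-v+\zeta+\delta.
\]
Hence $\zeta+\delta\in(A+b')(p)$, and Lemma~\ref{lem:res}(i) shows that the cascade has $r_0^2\le\nm{\zeta+\delta}^2+\nm\delta^2$. Applying Lemma~\ref{lem:cascade} conditionally on the first stage gives $\rms{w+b'}\le C\gamma r$. Since $w-v=(w+b')-(\zeta+\delta)$, we get $\rms{w-v}\le C\gamma r$.

Now take $w^\circ\in A(x)$ with $\nm{w^\circ}=\res(x)$. Lemma~\ref{lem:res}(i) for $A+b$ gives $r^2\le\nm{w^\circ+b}^2+\lambda^2\nm{y-x}^2$. Since $p=J^A_\lambda(y-b/\lambda)$, the same lemma for $A$ gives $\nm v^2\le\nm{w^\circ}^2+\nm{\lambda(y-x)-b}^2$. These imply the bounds on $r$ and $\nm v$, and \eqref{eq:reduction} follows by the triangle inequality.
\end{proof}

\subsection{Stochastic Oracle Complexity With the Optimal Constant}

To make the last two terms of \eqref{eq:reduction} negligible, we take $y$ near the Tikhonov path. Set
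\[
\nu_N=\frac{L\ln N}{\sqrt N},\qquad\mu_N=\frac{L}{\sqrt N\ln N},\qquad
\Delta_N=L\nm{x(\nu_N)-x(\mu_N)}+\frac{\sigma_*+LD}{\ln N}.
\]
The algorithm uses only $\nu_N$. By Lemma~\ref{lem:res}(ii), $\Delta_N\to0$ and $\sigma(x(\nu_N))\to\sigma_*$ on every instance.

\begin{algorithm}[ht]
\caption{One-Step Method}\label{alg:main}
\textbf{Input:} $u_0\in\cu$, $L$, $\gamma\in(0,\frac12]$, a budget $N\ge64\gamma^{-3}$\;
\textbf{Initialize:} $m=\lfloor\gamma N/32\rfloor$, $n=N-32m$\;
$y=\SEG(\hF,u_0,\nu_N,L,m)$\;
$g=\frac1n\sum_{i=1}^n\hF(y,z_i)$, with fresh seeds\;
\textbf{Return:} the output of Algorithm~\ref{alg:correct} on $(y,g,\gamma,m)$
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:unbiased}--\ref{a:lip}, Algorithm~\ref{alg:main} makes at most $N$ queries. Its output $u_N$ and residual vector $w_N$ satisfy
\begin{equation}\label{eq:main}
\sqrt{N\,\ee[\res(u_N)^2]}\le\sqrt N\,\rms{w_N}\le(1+C\gamma)\,\sigma(x(\nu_N))+C\gamma^{-5/2}\Delta_N.
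\end{equation}
In particular, $\limsup_{N\to\infty}N\,\ee[\res(u_N)^2]\le(1+C\gamma)^2\sigma_*^2$. As a result, for every $\delta>0$ and sufficiently small fixed $\gamma$, the budget $N=\lceil(\sigma_*^2+\delta)/\epsilon^2\rceil$ gives $\ee[\res(u_N)^2]\le\epsilon^2$ for all sufficiently small $\epsilon$.
\end{theorem}

The rate at which $\Delta_N$ vanishes depends on the instance. However, the Tikhonov path cannot move far at many different scales. This yields a uniform bound on average over budgets.

\begin{corollary}\label{cor:average}
For $N\ge512$, let $u_N$ be the output of Algorithm~\ref{alg:main} with $\gamma=\min\{\frac12,(\ln N)^{-1/6}\}$, and let
\[
\mathcal E_M=\frac1{\ln M}\sum_{N=512}^M\ee[\res(u_N)^2].
\]
Then $\limsup_{M\to\infty}\mathcal E_M\le\sigma_*^2$. Under Assumption~\ref{a:var}, for all $M\ge512$,
\[
\sqrt{\mathcal E_M}\le\sigma+C(\sigma+LD)\frac{\sqrt{\ln\ln M}}{(\ln M)^{1/12}}.
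\]
\end{corollary}

\section{Exact Efficiency Under a Uniqueness Condition}\label{sec:unique}

To obtain the constant one along all budgets, $\gamma$ must tend to zero more slowly than a power of the pilot error. That error may decay arbitrarily slowly, so it has to be measured. When the solution is unique, monotonicity makes this possible. The resolvent at a distant anchor $u_0+Re_i$ bounds the $i$th coordinate of $u^*$ from above, up to $D^2/(4R)$. The anchor $u_0-Re_i$ bounds it from below. Algorithm~\ref{alg:unique} sets $\gamma$ from the spread of these $2d$ resolvents.

\begin{algorithm}[ht]
\caption{Adaptive One-Step Method}\label{alg:unique}
\textbf{Input:} $u_0\in\cu$, $L$, a budget $N$\;
\textbf{Initialize:} $\nu=LN^{-1/4}$, $R=N^{1/8}$, $m_0=\lceil N^{7/8}\rceil$\;
\For{$a\in\{u_0\pm Re_i:1\le i\le d\}$}{
$y_a=\SEG(\hF,a,\nu,L,m_0)$\;
}
$y=y_{u_0+Re_1}$, \quad$\rho=\max_a\nm{y_a-y}$, \quad$\gamma=\min\{\frac12,(\rho+N^{-1/8})^{1/3}\}$\;
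$m=\lceil\gamma N/60\rceil$, \quad$n=N-4dm_0-30m$\;
$g=\frac1n\sum_{i=1}^n\hF(y,z_i)$, with fresh seeds\;
\textbf{Return:} the output of Algorithm~\ref{alg:correct} on $(y,g,\gamma,m)$
\end{algorithm}

\begin{theorem}\label{thm:unique}
Suppose that Assumptions~\ref{a:unbiased}--\ref{a:lip} hold and that \eqref{MI} has a unique solution. For $N$ above a threshold depending only on $d$, Algorithm~\ref{alg:unique} is well defined and makes at most $N$ queries. As $N\to\infty$, its residual vector $w_N\in A(u_N)$ satisfies
\[
N\,\ee\nm{w_N}^2\to\sigma_*^2\qquad\text{and}\qquad\sqrt N\,w_N\Rightarrow\cn(0,\Sigma_*).
\]
\end{theorem}

The proof is in Appendix~\ref{app:unique}. No growth rate of $F$ near $u^*$ is assumed, so the theorem applies even when $u^*$ itself cannot be estimated at any polynomial rate.

\section{Worst-Case Stochastic Oracle Complexity}\label{sec:worst}

With a different schedule, Algorithm~\ref{alg:cascade} is optimal in the worst case. Here $L$, $L_\Delta$, $D$, and $\sigma$ are inputs. Given an integer $n\ge1$, let $y_0=u_0$, let $g_0$ be the average of $n$ samples at $u_0$, and set
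\[
\lambda_0=\frac Ln+\frac{\sigma}{D\sqrt n},\qquad h_k=\frac{L_\Delta}{\lambda_k\sqrt n},\qquad K=\Big\lceil\log_2\Big(2+\frac{L_\Delta D}{\sigma}\Big)\Big\rceil.
\]
If $h_k>1$, stage $k$ is global and $n_k=\lceil n(2^{-k/2}+1/K)\rceil$. Otherwise it is local and $n_k=\lceil n(2^{-k/2}+h_k)\rceil$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a:unbiased}--\ref{a:var}, this method makes at most $50n$ queries, and
\[
\ee[\res(u)^2]\le CB_n^2,\qquad\text{where }B_n^2=\frac{L^2D^2}{n^2}+\frac{\sigma^2K^2}{n}.
\]
Hence $\ee[\res(u)^2]\le\epsilon^2$ is attained with $\co\big(1+\frac{LD}\epsilon+\frac{\sigma^2}{\epsilon^2}\log^2(2+\frac{L_\Delta D}\sigma)\big)$ queries.
\end{theorem}

\begin{proof}
Since $h_k\le2^{-k}L_\Delta D/\sigma$, at most $K$ stages are global. The sum of $h_k$ over local stages is at most $2$, and $\bar k\le n$. Therefore $\sum_kn_k\le\bar k+7n\le8n$, which bounds the number of queries.

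We have $\alpha_k\le2^{-k}$ in global stages and $\alpha_k\le2^{-k}+h_k$ in local ones, so $\sum_k\alpha_k\le4$. Also, $\sum_ks_k^2/n_k\le4\sigma^2K^2/n$ and $\ee\nm{b_0}^2\le\sigma^2/n$. As $b_0\in(A+b_0)(u^*)$, Lemma~\ref{lem:res}(i) gives $r_0^2\le\nm{b_0}^2+\lambda_0^2D^2$. Apply Lemma~\ref{lem:cascade} conditionally on $g_0$, and use $\nm w\le\nm{w+b_0}+\nm{b_0}$.
\end{proof}

\begin{remark}[Both guarantees at once]\label{rem:both}
Run Algorithm~\ref{alg:main} to get $(u_N,\omega)$. Independently, run the method above with $n=\lfloor\gamma N/51\rfloor$ to get $u'$. Let $\hat w$ be $\omega$ plus the average of $n$ fresh samples at $u_N$. Return $u=u_N$ if $\nm{\hat w}\le B_n/\gamma$, and $u=u'$ otherwise. This takes at most $(1+\gamma)N$ queries.

Since $\ee\nm{\hat w-w_N}^2\le\sigma^2/n\le B_n^2$, we have $\ee[\res(u)^2]\le CB_n^2/\gamma^2$. For fixed $\gamma$, this is the optimal worst-case order. By independence and Markov's inequality, we also have
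\[
\ee[\res(u)^2]\le\ee\nm{w_N}^2+CB_n^2\,\mathbb P[\nm{\hat w}>B_n/\gamma]\le(1+C\gamma^2)\ee\nm{w_N}^2+C\gamma^2\sigma^2/n.
\]
Thus $\limsup_NN\,\ee[\res(u)^2]\le\sigma_*^2+C\gamma\sigma^2$ on every instance.
\end{remark}

\section{Tightness of Stochastic Oracle Complexity Bounds}\label{sec:lower}

The lower bounds of this section hold for unconstrained cocoercive problems with $u_0=0$. Algorithms may be randomized and may return to any earlier seed. Proofs are in Appendix~\ref{app:lower}.

The leading constants in Sections~\ref{sec:main} and~\ref{sec:unique} are optimal because Gaussian mean estimation is a special case of \eqref{MI}. The argument is classical.

\begin{proposition}\label{prop:constant}
Let $F_\theta(u)=Lu-\theta$ and $\hF_\theta(u,z)=F_\theta(u)+z$ with $z\sim\cn(0,\Sigma)$, so that $\sigma_*^2=\operatorname{tr}\Sigma$. For each $N$, let $u_N$ be the output of an algorithm that makes at most $N$ queries.

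(i) We have $\sup_\theta\limsup_{N}N\,\ee\nm{F_\theta(u_N)}^2\ge\sigma_*^2$.

(ii) If $d=1$ and $\Sigma=\sigma^2$, there is a prior on $[-LD,LD]$ under which, for all $N$,
\[
\ee\nm{F_\theta(u_N)}^2\ge\Big(\frac N{\sigma^2}+\frac{\pi^2}{L^2D^2}\Big)^{-1}.
\]
In particular, $\sup_{|\theta|\le LD}\mathcal E_M\ge(1-o(1))\sigma^2$ as $M\to\infty$.
\end{proposition}

The next theorem matches Theorem~\ref{thm:upper} in all parameters, for $\epsilon\le cLD$.

\begin{theorem}\label{thm:lower}
Let $L,D,\sigma>0$, $L_\Delta\in[0,L]$, and $N\ge1$. There is a dimension $d$ such that, for every algorithm making at most $N$ queries, some $\frac1L$-cocoercive instance on $\rr^d$ satisfying Assumptions~\ref{a:unbiased}--\ref{a:var} with these parameters has
\[
\ee\nm{F(u_N)}^2\ge c\min\Big\{L^2D^2,\;\frac{L^2D^2}{N^2}+\frac{\sigma^2}{N}\log^2\Big(2+\frac{L_\Delta D}{\sigma}\Big)\Big\}.
\]
\end{theorem}

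\citet{lee2026} ask whether a stochastic term $\co(\sigma^2/N)$ is compatible with a deterministic term that decays faster than $1/N$. Theorem~\ref{thm:lower} rules this out as a dimension-free bound on the whole class: fix a large ratio $L_\Delta D/\sigma$ and let $N\to\infty$. Theorem~\ref{thm:main} shows that it is possible on each instance separately.

\section{Conclusion}

With samples that are Lipschitz in expectation, a fixed monotone inclusion asymptotically costs no more than estimating the operator at its solution. In the worst case over instances, the stochastic term is of order $\frac{\sigma^2}{\epsilon^2}\log^2(2+\frac{LD}{\sigma})$. Our methods use nested loops and a known budget, and we have not optimized the constants in the lower-order terms. For problems with several solutions, we obtain constants arbitrarily close to one along all budgets, and exactly one on logarithmic average. We leave open whether a single method attains exactly one along all budgets in that case.

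\appendix

\section{Omitted proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
(i) Let $p=J^B_\lambda(y)$, $v=\lambda(y-p)$, and $h=\lambda(y-x)$. Monotonicity gives $0\le\lambda\ip{v-w,p-x}=\ip{v-w,h-v}$. Therefore
\[
\nm v^2-\nm w^2+\nm{v-w}^2=2\ip{v-w,v}\le2\ip{v-w,h}\le\nm{v-w}^2+\nm h^2.
\]

(ii) Translate so that $u_0=0$, and let $h=x(\mu)-x(\nu)$. We have $-\mu x(\mu)\in A(x(\mu))$, and likewise for $\nu$. Monotonicity gives $\mu\nm h^2\le(\nu-\mu)\ip{x(\nu),h}$. Thus $\ip{x(\nu),h}\ge0$, which is the claimed inequality. Taking $\mu=0$ shows that $\nm{x(\nu)}\le\nm{u^*}$. The graph of $A$ is closed, so every limit point of $x(\nu)$ as $\nu\to0$ is a solution of norm at most $\nm{u^*}$. It must therefore equal $u^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seg}]
The map $G(u)=F(u)+b+\lambda(u-a)$ is $2L$-Lipschitz, and $\ip{G(u),u-p}\ge\lambda\nm{u-p}^2$ on $\cu$. Write $x,x',x^+,\eta$ for $x_t,x_t',x_{t+1},\eta_t$. Let $f$ and $f'$ be the bracketed estimates of $G(x)$ and $G(x')$ in \eqref{eq:seg}. The two projections give
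\begin{align*}
2\eta\ip{f',x^+-p}&\le\nm{x-p}^2-\nm{x^+-p}^2-\nm{x^+-x}^2,\\
2\eta\ip{f,x'-x^+}&\le\nm{x^+-x}^2-\nm{x'-x}^2-\nm{x^+-x'}^2.
\end{align*}
Adding these and using Young's inequality,
\[
\nm{x^+-p}^2\le\nm{x-p}^2-2\eta\ip{f',x'-p}+\eta^2\nm{f'-f}^2-\nm{x'-x}^2.
\]
Let $E_t=\ee\nm{x-p}^2$ and $W=\ee\nm{x'-x}^2$, and let $\Var(u)$ be the variance of $H(u)$. Since $f'$ is conditionally unbiased,
\begin{align*}
\ee\ip{f',x'-p}&\ge\lambda\ee\nm{x'-p}^2\ge\tfrac\lambda2E_t-\lambda W,\\
\ee\nm{f'-f}^2&\le\ee\Var(x')+2\,\ee\Var(x)+8L^2W\le3s^2+8\ell^2E_t+12L^2W.
\end{align*}
The choice of $\tau$ ensures $\eta\le\frac1{5L}$ and $16\eta\ell^2\le\lambda$. The total coefficient of $W$ is then at most $\frac25+\frac{12}{25}-1<0$, so
\[
E_{t+1}\le(1-\eta_t\lambda/2)E_t+3\eta_t^2s^2.
\]
With $\beta_t=(t+\tau)(t+\tau+1)$, this gives $\beta_{t+1}E_{t+1}\le\beta_tE_t+48s^2/\lambda^2$. Sum over $t<n$, and use $\beta_0\le2\tau^2$, $\beta_n\ge n^2$, and $E_0\le\nm{a-p}^2$.
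\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
The variance of $H(u)$ is at most $(s^2+2\ell^2r^2/\lambda^2)+2\ell^2\nm{u-p}^2$. Also, $\tau/n\le20\sqrt\alpha+64\alpha\le148\sqrt\alpha$. Lemma~\ref{lem:seg} therefore gives $\ee\nm\delta^2\le C(\alpha r^2+s^2/n)$. Given $y^+$, the vector $\zeta$ is an average of $n$ independent centered terms. Hence $\ee\zeta=0$ and
\[
\ee\nm\zeta^2\le\frac{s^2+\ell^2\ee\nm{y^+-y}^2}{n}\le\frac{s^2}n+2\alpha\big(r^2+\ee\nm\delta^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
Let $v_k=\lambda_k(y_k-p_k)\in(A+b_k)(p_k)$, so that $\nm{v_k}=r_k$. Since $b_{k+1}=b_k+\zeta_k$, we have $v_k+\zeta_k\in(A+b_{k+1})(p_k)$. By Lemma~\ref{lem:res}(i),
\[
r_{k+1}^2\le\nm{v_k+\zeta_k}^2+4\nm{\delta_k}^2.
\]
The vector $v_k$ is determined before stage $k$, and $\zeta_k$ is centered given that history. Lemma~\ref{lem:stage} thus yields
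\[
\ee r_{k+1}^2\le(1+C\alpha_k)\ee r_k^2+Cs_k^2/n_k.
\]
Let $V=r_0^2+\sum_ks_k^2/n_k$. As $\sum_k\alpha_k\le4$, we get $\ee r_k^2\le CV$ for all $k\le\bar k$. The $\zeta_k$ are martingale differences, so $\ee\nm{b_{\bar k}-b_0}^2=\sum_k\ee\nm{\zeta_k}^2\le CV$ as well.

It remains to treat the final projection. Drop the subscript $\bar k$. We have
\[
p=\proj\big(y-(F(p)+b)/\lambda\big),\qquad u=\proj\big(y-(F(y)+b)/\lambda\big).
\]
Since $\lambda\ge L$, this gives $\lambda\nm{u-p}\le L\nm{y-p}\le r$, and so $\lambda\nm{u-y}\le2r$. Hence $w+b=F(u)-F(y)+\lambda(y-u)$ has norm at most $4r$. Combining the three bounds proves the lemma.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\nu=\nu_N\le L$ and $\mu=\mu_N$. From $N\ge64\gamma^{-3}$ we get $m\ge\gamma N/64\ge\gamma^{-2}$. The algorithm makes at most $2m+n+30m=N$ queries. Since $n\ge(1-\gamma)N$, we have $\sqrt{N/n}\le1+\gamma$.

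By Lemma~\ref{lem:res}(ii), every point of the Tikhonov path is within $D$ of both $u_0$ and $u^*$. In particular, $\sigma(x(\nu))\le\sigma_*+LD$. For the pilot we have $\sigma(u)^2\le2\sigma(x(\nu))^2+2L^2\nm{u-x(\nu)}^2$ and $\tau\le84N/\ln^2N$. Let $\kappa=L\rms{y-x(\nu)}$. Lemma~\ref{lem:seg} gives
\[
\kappa^2\le\frac{CL^2D^2}{\gamma^2\ln^4N}+\frac{C\sigma(x(\nu))^2}{\gamma\ln^2N},\qquad\text{so}\qquad\kappa\le\frac{C(\sigma_*+LD)}{\gamma\ln N}.
\]
Apply \eqref{eq:reduction} conditionally on $(y,g)$, with $x=x(\mu)$. Its three terms satisfy
\begin{align*}
\sqrt N\,\rms{g-F(y)}&\le(1+\gamma)\big(\sigma(x(\nu))+\kappa\big),\\
\sqrt N\res(x(\mu))&\le\sqrt N\mu D=LD/\ln N,\\
\frac{\sqrt NL}{\gamma\sqrt m}\rms{y-x(\mu)}&\le8\gamma^{-3/2}\big(\kappa+L\nm{x(\nu)-x(\mu)}\big).
\end{align*}
Minkowski's inequality now proves \eqref{eq:main}. The remaining claims follow from $\Delta_N\to0$ and $\sigma(x(\nu_N))\to\sigma_*$.
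\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:average}]
The stated choice $\gamma_N$ satisfies $N\ge64\gamma_N^{-3}$ for $N\ge512$. By Lemma~\ref{lem:res}(ii), the function $\varphi(s)=\nm{x(s)-u_0}^2$ is nonincreasing with values in $[0,D^2]$, and
\[
\nm{x(\nu_N)-x(\mu_N)}^2\le\int_0^{D^2}\mathbf 1\{\varphi(\nu_N)\le t<\varphi(\mu_N)\}\,dt.
\]
Fix $t$. If the indicator equals one for two budgets $N<N'\le M$, then $\nu_{N'}>\mu_N$, and so $N'/N<\ln^4M$. The sum of $1/N$ over all such budgets is therefore at most $1+4\ln\ln M$. Since $\sum_N1/(N\ln^2N)$ converges, we obtain
\[
\sum_{N=512}^M\frac{\Delta_N^2}{N}\le C(\sigma_*+LD)^2\ln\ln M.
\]
Combining \eqref{eq:main} with Minkowski's inequality for the weights $1/N$ gives
\[
\sqrt{\mathcal E_M}\le\Big(\frac1{\ln M}\sum_{N=512}^M\frac{(1+C\gamma_N)^2\sigma(x(\nu_N))^2}{N}\Big)^{1/2}+C(\sigma_*+LD)\frac{\sqrt{\ln\ln M}}{(\ln M)^{1/12}}.
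\]
The first term tends to $\sigma_*$. Under Assumption~\ref{a:var} it is at most $\sigma+C\sigma(\ln M)^{-1/6}$, because $\sum_{N=512}^M\gamma_N^2/N\le C(\ln M)^{2/3}$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:unique}}\label{app:unique}

\begin{lemma}\label{lem:wellposed}
If $u^*$ is the only solution and $\res(x_k)\to0$, then $x_k\to u^*$.
\end{lemma}

\begin{proof}
Suppose not. Along a subsequence there are $v_k\in A(x_k)$ with $v_k\to0$ and $\nm{x_k-u^*}\ge\delta>0$. Let $t_k=\delta/\nm{x_k-u^*}$ and $x_k'=(1-t_k)u^*+t_kx_k$. For any $v\in A(x)$, monotonicity gives
\[
\ip{v,x-x_k'}=(1-t_k)\ip{v,x-u^*}+t_k\ip{v,x-x_k}\ge t_k\ip{v_k,x-x_k}.
\]
The right side tends to zero, because $t_k\nm{x-x_k}$ is bounded. By maximality of $A$, any limit point of $(x_k')$ is a solution. Such a point is at distance $\delta$ from $u^*$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
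For $N$ large in terms of $d$, we have $\gamma\ge N^{-1/24}$, $m\ge\gamma^{-2}$, and $4dm_0+30\le\gamma N/2$. Then $n\ge(1-\gamma)N$, and the number of queries is at most $4dm_0+n+30m=N$. The parameter $\lambda$ of Algorithm~\ref{alg:correct} satisfies $\sqrt N\lambda\le8L\gamma^{-3/2}$. In the rest of the proof, constants in $\co(\cdot)$ may depend on the instance.

\emph{The pilot.}
Let $p_a=J^A_\nu(a)$. By Lemma~\ref{lem:res}(i), $\nm{a-p_a}\le R+D$. Thus $\res(p_a)\le\nu(R+D)\to0$, and $p_a\to u^*$ by Lemma~\ref{lem:wellposed}. In particular, $\sigma(p_a)$ stays bounded. Lemma~\ref{lem:seg}, with $s^2=2\sigma(p_a)^2$ and $\tau\le84\sqrt N$, gives $\ee\nm{y_a-p_a}^2=\co(N^{-3/8})$. Hence $\kappa=\max_a\nm{y_a-p_a}$ satisfies $\rms\kappa=\co(N^{-3/16})$. It follows that $y\to u^*$ and $\rho\to0$ in $L^2$, and that $\gamma\to0$ in probability.

\emph{Bounding distances by $\rho$.}
Let $v\in A(x)$, and let $a=u_0+Re$ with $e=\pm e_i$. Monotonicity gives $\ip{a-p_a-v/\nu,\,p_a-x}\ge0$, so
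\[
R\ip{e,x-p_a}\le\ip{u_0-v/\nu-p_a,\,p_a-x}\le\tfrac14\nm{u_0-v/\nu-x}^2.
\]
We also have $\nm{p_a-y}\le\rho+\kappa$. Using all $2d$ choices of $e$,
\[
\nm{x-y}\le\sqrt d\Big(\rho+\kappa+\frac{\nm{u_0-v/\nu-x}^2}{4R}\Big).
\]
Since $\gamma^{-3/2}\le3+(\rho+N^{-1/8})^{-1/2}$, we conclude that
\begin{equation}\label{eq:sandwich}
\gamma^{-3/2}\nm{x-y}\le3\nm{x-y}+\sqrt d\Big(\sqrt\rho+N^{1/16}\kappa+N^{-1/16}\nm{u_0-v/\nu-x}^2\Big).
\end{equation}

\emph{The second moment.}
Taking $(x,v)=(u^*,0)$ in \eqref{eq:sandwich} shows that $\gamma^{-3/2}\nm{y-u^*}\to0$ in $L^2$. By \eqref{eq:reduction} with $x=u^*$,
\[
N\,\ee\big[\nm{w_N}^2\,\big|\,y,\gamma\big]\le(1+C\gamma)^2\Big((1+\gamma)\sigma(y)+8L\gamma^{-3/2}\nm{y-u^*}\Big)^2.
\]
Here $\sigma(y)\to\sigma_*$ in $L^2$, while $\gamma$ is bounded and tends to zero in probability. The right side therefore tends to $\sigma_*^2$ in $L^1$. This proves $\limsup_NN\,\ee\nm{w_N}^2\le\sigma_*^2$.

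\emph{The limit law.}
Let $b,p,r,v$ be as in Proposition~\ref{prop:reduction}. Since $\nm v\le\nm b+\lambda\nm{y-u^*}$, the vectors $\sqrt Nv$ are bounded in $L^2$. Hence $v/\nu\to0$ in probability, and $p\to u^*$ in probability by Lemma~\ref{lem:wellposed}. Applying \eqref{eq:sandwich} to $(p,v)$ gives
\[
\sqrt N\,r\le8L\gamma^{-3/2}\nm{y-p}\to0\quad\text{in probability.}
\]
We have $w_N+b=(w_N-v)+\lambda(y-p)$, so Proposition~\ref{prop:reduction} gives $\ee[\nm{w_N+b}^2\mid y,g,\gamma]\le Cr^2$. By the conditional Markov inequality, $\sqrt N(w_N+b)\to0$ in probability.

Let $b^*=\frac1n\sum_{i=1}^n\xi(u^*,z_i)$, with the seeds used for $g$. Then $\ee[n\nm{b-b^*}^2]\le L^2\ee\nm{y-u^*}^2\to0$. The batch size $n\ge N/2$ is independent of these seeds, and $n/N\to1$ in probability. The central limit theorem gives $\sqrt Nb^*\Rightarrow\cn(0,\Sigma_*)$. By Slutsky's lemma and symmetry of the limit, $\sqrt Nw_N\Rightarrow\cn(0,\Sigma_*)$. Finally, convergence in distribution implies $\liminf_NN\,\ee\nm{w_N}^2\ge\operatorname{tr}\Sigma_*=\sigma_*^2$.
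\end{proof}

\section{Omitted proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
A seed reveals only $\theta-z$. Thus $Lu_N$ is an estimator of $\theta$ from $N$ independent $\cn(\theta,\Sigma)$ observations, and $F_\theta(u_N)$ is its error.

(i) Draw $\theta\sim\cn(0,\Sigma)$. The posterior is Gaussian with covariance $\Sigma/(N+1)$. Anderson's lemma \citep[Lemma~8.5]{vaart1998} says that shifting a centered Gaussian cannot decrease the expectation of a loss with convex symmetric sublevel sets. With $Z\sim\cn(0,\Sigma)$ and any $B>0$, it gives
\[
\ee\min\{N\nm{F_\theta(u_N)}^2,B\}\ge\ee\min\{\tfrac N{N+1}\nm Z^2,B\}.
\]
The loss is bounded, so the reverse Fatou lemma applies to the integral over $\theta$. It shows that the supremum in (i) is at least $\ee\min\{\nm Z^2,B\}$. Let $B\to\infty$.

(ii) The van Trees inequality \citep{gill1995} bounds the Bayes mean squared error from below by the reciprocal of the sum of the Fisher informations of the data and of the prior. The data have information $N/\sigma^2$. The prior with density $\frac1{LD}\cos^2\frac{\pi\theta}{2LD}$ on $[-LD,LD]$ has information $\pi^2/(LD)^2$. Summing over $N$ gives the last claim.
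\end{proof}

\subsection{A long cocoercive chain}

Let $P_j$ be the map that keeps the first $j$ coordinates of a vector and sets the others to zero.

\begin{lemma}\label{lem:hard}
Let $T\ge1$ and $\eta=e^{-\sqrt T}/(10T)$. There is an $\eta$-cocoercive map $\Phi:\rr^T\to\rr^T$ such that:

(i) $\Phi$ has a zero of norm at most $\sqrt T$;

(ii) if $|x_i|\le2\eta$ for all $i\ge j$, then $\Phi(x)=\Phi(P_jx)$, $|\Phi(x)_j|\le2$, and $\Phi(x)_i=0$ for $i>j$;

(iii) if $|x_T|\le2\eta$, then $\nm{\Phi(x)}\ge1$.
\end{lemma}

\begin{proof}
\emph{An extension principle.}
Let $Y\subset\rr^t$ be nonempty, compact, and convex. By the theorem of \citet{debrunner1964}, for every monotone set $\Gamma\subseteq\rr^t\times Y$ and every $v\in\rr^t$, there is $y\in Y$ such that $\Gamma\cup\{(v,y)\}$ is monotone. By Zorn's lemma, $\Gamma$ lies in a set $G$ that is maximal among monotone subsets of $\rr^t\times Y$. This $G$ has domain $\rr^t$.

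It is also maximal monotone. Indeed, let $(v,y)$ be monotonically related to $G$. Put $h=y-\Pi_Y(y)$ and take $y'\in G(v+h)$. Then $0\le\ip{h,y'-y}\le-\nm h^2$. So $y\in Y$, and hence $(v,y)\in G$.

\emph{The prescribed part.}
Write $S_j=v_1+\dots+v_j$, and let
\[
Y_t=\{y\in\rr^t:-1\le y_1\le\dots\le y_t\le0\},\qquad
E_t=\big\{\big(v,(-e^{-S_j})_{j\le t}\big):v\in[0,1]^t\big\}.
\]
The set $E_t\subset\rr^t\times Y_t$ is monotone. To see this, take a direction $h$ with partial sums $H_j$, where $H_0=0$. The quadratic form of the Jacobian is
\[
\sum_je^{-S_j}h_jH_j\ge\frac12\sum_je^{-S_j}(H_j^2-H_{j-1}^2)\ge0.
\]
The last step is summation by parts, using that $e^{-S_j}$ is nonincreasing. For $v\in[0,1]^t$ and $s<t$, we also have
\begin{equation}\label{eq:tail}
\sum_{j>s}v_je^{-S_j}\le e^{-S_{s+1}}+\int_{S_{s+1}}^\infty e^{-r}\,dr=2e^{-S_{s+1}}.
\end{equation}

\emph{Successive extensions.}
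For $s<t$, the \emph{lift} of $(v,y)\in\rr^s\times Y_s$ to dimension $t$ is
\[
\big((v,2,0,\dots,0),\,(y,0,\dots,0)\big)\in\rr^t\times Y_t.
\]
Let $G_0$ be the one-point graph in dimension zero. For $t=1,\dots,T$, we construct a maximal monotone $G_t\subseteq\rr^t\times Y_t$ with domain $\rr^t$ that contains $E_t$ and the lifts of $G_0,\dots,G_{t-1}$. By the extension principle, it suffices to check that these points form a monotone set.

Consider lifts from $G_s$ and $G_{s'}$ with $s\le s'$. Their second components vanish beyond coordinate $s'$, and their restrictions to the first $s'$ coordinates both lie in $G_{s'}$. So they are monotonically related.

Next consider a lift from $G_s$ and a point of $E_t$ with first component $v$. The first $s$ coordinates contribute a nonnegative amount to the inner product, because $E_s\subseteq G_s$. The remaining coordinates contribute $2e^{-S_{s+1}}-\sum_{j>s}v_je^{-S_j}$, which is nonnegative by \eqref{eq:tail}. This completes the construction.

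We record one consequence:
\begin{equation}\label{eq:cap}
\text{if }y\in G_T(v),\ v\ge0,\text{ and }y_j<0,\text{ then }v_j\le2.
\end{equation}
Indeed, compare $(v,y)$ with the lift of a point of $G_{j-1}$ whose first component is $(v_1,\dots,v_{j-1})$. This gives $(v_j-2)y_j+\sum_{i>j}v_iy_i\ge0$, and the sum is nonpositive.

\emph{The operator.}
We add increasing offsets, in the manner of \citet{nemirovski1983}, and invert. Let $o=(6\eta j)_{j\le T}$ and
\[
\Phi=\big(G_T+\partial I_{\rr^T_+}+\eta\,\mathrm{Id}+o\big)^{-1}.
\]
Since $G_T$ has full domain, the sum is maximal monotone, and it is $\eta$-strongly monotone. Hence $\Phi$ is single-valued, defined everywhere, and $\eta$-cocoercive. Explicitly, $v=\Phi(x)$ if and only if $v\ge0$ and, for some $y\in G_T(v)$,
\begin{equation}\label{eq:kkt}
x_i\le y_i+\eta v_i+6\eta i\quad\text{for all }i,\text{ with equality when }v_i>0.
\end{equation}
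For (i), take $x=y+o$ with $y\in G_T(0)$. Its entries lie in $[-1,1]$.

Now let $v=\Phi(x)$ and suppose that $|x_j|\le2\eta$. If $v_j>0$, equality in \eqref{eq:kkt} forces $y_j<0$, and so $v_j\le2$ by \eqref{eq:cap}. In all cases, therefore,
\begin{equation}\label{eq:front}
0\le v_j\le2\qquad\text{and}\qquad y_j\ge-4\eta-6\eta j.
\end{equation}
For $i>j$ we have $y_i\ge y_j$, so $y_i+6\eta i\ge2\eta$. If $|x_i|\le2\eta$, then \eqref{eq:kkt} forces $v_i=0$, and it remains valid when $x_i$ is replaced by $0$. This proves (ii).

For (iii), \eqref{eq:front} gives $y_T\ge-10\eta T=-e^{-\sqrt T}$. Suppose that $\nm v<1$. Then $v+se_T\in[0,1]^T$ for small $s>0$. Monotonicity against the corresponding point of $E_T$ gives $y_T\le-e^{-S_T-s}$. Let $s\to0$. Since $S_T\le\sqrt T\nm v<\sqrt T$, we get $y_T<-e^{-\sqrt T}$, a contradiction.
\end{proof}

\subsection{From chains to randomized algorithms}

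This subsection adapts the method of \citet{arjevani2023}. Let $R=2\sqrt T$, and let $\bar u$ be the projection of $u\in\rr^d$ onto the centered ball of radius $R$. The first lemma handles queries of large norm.

\begin{lemma}\label{lem:ball}
Let $F_0$ be $\frac1{L_0}$-cocoercive, with a zero $u^\circ$ of norm at most $R/2$. Then $F(u)=F_0(\bar u)+\frac{L_0}2(u-\bar u)$ is $\frac1{L_0}$-cocoercive, $F(u^\circ)=0$, and $\nm{F(u)}^2\ge\frac34\nm{F_0(\bar u)}^2$ for all $u$.
\end{lemma}

\begin{proof}
The map $u\mapsto u-\frac2{L_0}F(u)=\bar u-\frac2{L_0}F_0(\bar u)$ is nonexpansive, which is equivalent to the claimed cocoercivity. Write $f=F_0(\bar u)$ and $F(u)=f+s\bar u/R$, where $s\ge0$ and $\nm{\bar u}=R$ if $s>0$. By monotonicity, $\ip{f,\bar u}\ge\ip{f,u^\circ}\ge-R\nm f/2$. Hence $\nm{F(u)}^2\ge\nm f^2-s\nm f+s^2\ge\frac34\nm f^2$.
\end{proof}

Let each seed $z\in\{0,1\}^T$ have independent Bernoulli$(q)$ entries. Call $\Psi:\rr^T\times\{0,1\}^T\to\rr^T$ an \emph{$\eta$-chain} if the following holds for every seed of positive probability. Whenever $0\le t<T$ and $|x_j|\le\eta$ for all $j>t$,
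\begin{equation}\label{eq:chain}
\Psi(x,z)=P_{t'}\Psi(P_{t'}x,P_{t+1}z),\qquad\text{where }t'=t+z_{t+1}.
\end{equation}

\begin{lemma}\label{lem:rotation}
Let $\Psi$ be an $\eta$-chain, $qN\le T/2$, and $d\ge T+4(N+1)TR^2/\eta^2$. Let $Q\in\rr^{d\times T}$ have uniformly random orthonormal columns. Suppose that queries are answered by $\phi(u)+Q\Psi(Q^\top\bar u,z)$, for a fixed map $\phi$. Then the output $u$ of any algorithm making at most $N$ queries satisfies $|(Q^\top\bar u)_T|\le\eta$ with probability at least $1/4$.
\end{lemma}

\begin{proof}
Consider a simulated oracle with a counter $t$, initially zero. It answers a query using the right side of \eqref{eq:chain} in place of $\Psi$, and then sets $t$ to $t'$. The simulation stops if $t=T$. We regard the output as one more query point.

At any query, the bit $z_{t+1}$ of the chosen seed is either unread or was already found to be zero, since a one would have advanced the counter. The counter thus advances with conditional probability at most $q$. By Markov's inequality, it reaches $T$ with probability at most $qN/T\le1/2$.

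Let $t_i$ be the counter just before the $i$th query point $u_i$, and let $Q_j$ be the $j$th column of $Q$. The vector $\mathbf 1\{t_i<j\}\,\bar u_i$ is determined by the seeds, the coins of the algorithm, and $Q_1,\dots,Q_{j-1}$. Given these, $Q_j$ is uniform on the unit sphere of a subspace of dimension $d-j+1$. By Chebyshev's inequality,
\[
\mathbb P\big[t_i<j\text{ and }|\ip{Q_j,\bar u_i}|>\eta\big]\le\frac{R^2}{\eta^2(d-T)}.
\]
The union of these events over $i$ and $j$ has probability at most $1/4$. With probability at least $1/4$, none of them occurs and the counter stays below $T$. In that case \eqref{eq:chain} shows by induction that the true and simulated runs coincide, and the output has the claimed property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The deterministic term.}
We include a proof in order to cover randomized algorithms. Let $T=2N$, $q=1$, and $\eta=1/(2T)$. Define a nonexpansive map $V$ on $\rr^T$ by $V(x)_1=1$ and $V(x)_{j+1}=\max\{x_j-\eta,0\}$. It has the fixed point $x_j=1-(j-1)\eta$, of norm at most $\sqrt T$. If $|x_T|\le\eta$, then $\sum_j(V(x)_j-x_j)\ge1-T\eta=\frac12$, and so $\nm{x-V(x)}\ge1/(2\sqrt T)$.

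Apply Lemma~\ref{lem:ball} to $F_0(u)=u-QV(Q^\top u)$, with $L_0=2$. This gives $F(u)=u-QV(Q^\top\bar u)$. Since $-V$ is an $\eta$-chain, Lemma~\ref{lem:rotation} yields $\ee\nm{F(u_N)}^2\ge c/T$ for some $Q$. Rescaling the parameters $(2,\sqrt T)$ to $(L,D)$, we obtain a noiseless instance with
\begin{equation}\label{eq:lb1}
\ee\nm{F(u_N)}^2\ge cL^2D^2/N^2.
\end{equation}

\emph{The stochastic term.}
If $L_\Delta D/\sigma<63$, the theorem follows from \eqref{eq:lb1} and Proposition~\ref{prop:constant}(ii), whose noise does not depend on $u$. Otherwise, let $T\ge1$ be the largest integer with
\[
23\,T^{3/2}e^{\sqrt T}\le L_\Delta D/\sigma.
\]
Then $T\ge c\log^2(2+L_\Delta D/\sigma)$. Take $\Phi$ and $\eta$ from Lemma~\ref{lem:hard}, let $q=\min\{1,T/(2N)\}$, and define
\begin{gather*}
\Phi^j(x)=P_j\Phi(P_jx)-P_{j-1}\Phi(P_{j-1}x),\qquad\chi_j(x)=\Pi_{[0,1]}\Big(2-\max_{i\ge j}|x_i|/\eta\Big),\\
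\Psi(x,z)=\sum_{j=1}^T\Big[1+\Big(\frac{z_j}q-1\Big)\chi_j(x)\Big]\Phi^j(x).
\end{gather*}
The maps $\Phi^j$ sum to $\Phi$, so $\ee\Psi(x,z)=\Phi(x)$.

Suppose that $\chi_j(x)>0$. Then Lemma~\ref{lem:hard}(ii) applies, with index $j$, to every $P_ix$ with $i\ge j-1$. It gives $\Phi^i(x)=0$ for $i>j$, and
\[
\nm{\Phi^j(x)}\le\nm{\Phi(P_jx)-\Phi(P_{j-1}x)}+|\Phi(P_{j-1}x)_j|\le4.
\]
So at each $x$, at most one of the vectors $\chi_j(x)\Phi^j(x)$ is nonzero, and $\Psi(x,z)$ has variance at most $16/q$.

The map $\Phi^j$ is $\frac2\eta$-Lipschitz and $\chi_j$ is $\frac1\eta$-Lipschitz. Together with the last display, this makes $\chi_j\Phi^j$ Lipschitz with constant $\frac6\eta$. For any two points, at most two indices $j$ contribute to the noise difference. That difference therefore has second moment at most $\frac{72}{q\eta^2}\nm{x-x'}^2$.

If $|x_j|\le\eta$ for all $j>t$, then $\chi_{t+1}(x)=1$ and
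\[
\Psi(x,z)=\sum_{j\le t}\Big[1+\Big(\frac{z_j}q-1\Big)\chi_j(P_tx)\Big]\Phi^j(x)+\frac{z_{t+1}}q\Phi^{t+1}(x).
\]
Each $\Phi^j(x)$ depends only on $P_jx$ and is supported on the first $j$ coordinates. Hence $\Psi$ is an $\eta$-chain.

Now let
\[
\hF(u,z)=Q\Psi(Q^\top\bar u,z)+\frac{u-\bar u}{2\eta}.
\]
Its mean $F$ is the operator of Lemma~\ref{lem:ball} for $F_0(u)=Q\Phi(Q^\top u)$ and $L_0=1/\eta$. The oracle has variance at most $16/q$. Both the oracle and its noise are Lipschitz in expectation with constant $9/(\eta\sqrt q)$. By Lemmas~\ref{lem:hard}(iii), \ref{lem:ball}, and~\ref{lem:rotation}, every algorithm has $\ee\nm{F(u_N)}^2\ge3/16$ for some $Q$.

Finally, replace $\hF(u,z)$ by $\frac{\sigma\sqrt q}4\hF(\sqrt Tu/D,z)$. The new instance has variance at most $\sigma^2$ and a zero of norm at most $D$. Both Lipschitz constants become
\[
\frac{9\sigma\sqrt T}{4\eta D}\le\frac{23\,\sigma T^{3/2}e^{\sqrt T}}{D}\le L_\Delta\le L,
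\]
and the mean operator is $\frac1L$-cocoercive. The lower bound becomes
\[
\ee\nm{F(u_N)}^2\ge\frac{3\sigma^2q}{256}.
\]
If $N\ge T$, this is at least $c\sigma^2T/N$. If $N<T$, then $L^2D^2/N^2\ge\sigma^2T^3/N^2\ge\sigma^2T/N$, so \eqref{eq:lb1} gives the same bound. Taking the harder of the two instances completes the proof. \qed

\end{document}
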